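# COMON'S CONJECTURE FAILS IN DIMENSION FOUR OVER THE COMPLEX FIELD AND IN DIMENSION THREE OVER THE REAL FIELD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comon's Conjecture asserts that the rank of a symmetric tensor equals its symmetric rank. It is known to hold in dimension two for every order. We show that for every order $m\ge 519$ there is a complex symmetric tensor of dimension four whose symmetric rank is $18(m-6)$ and whose rank is smaller. Over the real field, we give a counterexample of dimension three for every order $m\ge 6$, and this dimension is the least possible.

**Key words.** symmetric tensor, rank, symmetric rank, Comon's Conjecture, cubic surface, rational curve

**AMS subject classifications.** 15A69, 14N07, 14H50

**1. Introduction.** A tensor of order $m$ and dimension $n$ is an array with $m$ indices, each taking $n$ values. It is symmetric if permuting the indices does not change its entries. Such a tensor can be decomposed into arbitrary outer products of vectors, or into multiples of outer powers of single vectors. The least numbers of terms in these two kinds of decomposition are its rank and its symmetric rank. They agree for matrices, and the following statement was proposed for higher orders in [5].

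*Comon's Conjecture.* Every symmetric tensor has rank equal to its symmetric rank.

The statement has been proved in several situations, including the following: (1) the rank is at most the order [19]; (2) the dimension is two [19, Corollary 3.12]; (3) the rank exceeds the rank of the one-mode unfolding by at most one [8]; (4) the tensor is complex, of order three and dimension at most four [15]. It is false in general. The first proposed counterexample [17] contained an error [7], but its method led to later ones [14, 18]. To our knowledge, the smallest dimension of a complex counterexample in the literature is 27, due to Lovitz [14]. Over the real field it is four, due to Li [12].

This paper asks how far the result of Zhang, Huang, and Qi [19] for dimension two can be extended when the order is unrestricted. Over the real field it cannot be extended at all. Over the complex field it fails from dimension four on, so only dimension three remains undecided.

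Our starting point is Lemma 3.1 of [19], which goes back to [3]: the terms of a rank decomposition stay linearly independent when one mode is deleted. We construct symmetric rank decompositions that violate this property. The upper bound in Li's example has the same source. The difficulty is to prove that the decomposition is shortest among symmetric ones. For large order, short symmetric decompositions are governed by curves of low degree, an idea used for lines in [1] and available in general through [2]. We therefore look for a tensor that determines such a curve uniquely.

Section 2 collects notation and known results. In section 3, we construct a rational curve of degree 18 on a cubic surface with at least fifteen self-tangencies. In section 4, this curve gives complex counterexamples of dimension four for all orders $m\ge519$ (Theorem 4.5). In section 5, a conic gives real counterexamples of dimension three for all orders $m\ge6$ (Theorem 5.2).

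**2. Preliminaries.** Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $S^m(\mathbb F^n)$ be the space of symmetric tensors of order $m$ and dimension $n$. The rank $r(\mathcal A)$ is the least number of terms $x^{(1)}\otimes\cdots\otimes x^{(m)}$ with sum $\mathcal A$. The symmetric rank $r_S(\mathcal A)$ is the least number of terms $c\,x^{\otimes m}$ with sum $\mathcal A$. All vectors and scalars are taken over $\mathbb F$. Neither rank changes under an inclusion $\mathbb F^n\subset\mathbb F^{n'}$, since decompositions can be projected back.

We identify $\mathcal A\in S^m(\mathbb F^n)$ with a linear functional on the forms of degree $m$ in $n$ variables, so that $x^{\otimes m}$ is evaluation at $x$. The *points* of a symmetric decomposition are the classes of its vectors in $\mathbb P^{n-1}$.

LEMMA 2.1. *Let $\mathcal A=\sum_{i=1}^N c_ix_i^{\otimes m}$. If the tensors $x_i^{\otimes(m-1)}$ are linearly dependent, then $r(\mathcal A)\le N-1$.*

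*Proof.* After renumbering, $x_N^{\otimes(m-1)}=\sum_{i<N}\lambda_ix_i^{\otimes(m-1)}$. Then
$$\mathcal A=\sum_{i<N}(c_ix_i+\lambda_ic_Nx_N)\otimes x_i^{\otimes(m-1)}.\qquad\square$$

For a projective scheme $Y$ over $\mathbb C$, let $I_Y$ be its saturated ideal and $h_Y$ its Hilbert function. Put $\Delta_Y(j)=h_Y(j)-h_Y(j-1)$. If $Y$ is a finite set, the numbers $\Delta_Y(j)$ are nonnegative and sum to $|Y|$.

LEMMA 2.2. *Let $Y\subset\mathbb P^3$ be a nonempty finite set.*

(a) *If $\Delta_Y(j)\le j$, then $\Delta_Y(j+1)\le\Delta_Y(j)$.*

(b) *If $\Delta_Y(j)=0$ with $j\ge1$, then $h_Y(j-1)=|Y|$, and $I_Y$ is generated in degrees at most $j$.*

(c) *Suppose that $\Delta_Y(k)=\Delta_Y(k+1)=e$ with $1\le e\le k$. Then the forms of degree at most $k$ in $I_Y$ generate the saturated ideal of a reduced scheme, which is the union of a curve of degree $e$ and a finite set.*

Part (a) follows from Macaulay's bound, and (b) is standard. Part (c) is due to Bigatti, Geramita, and Migliore [2, Theorem 3.6]. The next result is the planar case of a lemma of Lopez and Pirola [13, Lemma 2.5].

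LEMMA 2.3. *Let $m\ge2$, and let $W\subset\mathbb P^2$ have at most $3m-1$ points. If the tensors $w^{\otimes m}$, $[w]\in W$, satisfy a linear relation in which every coefficient is nonzero, then $W$ lies on a conic.*

Finally, we recall two geometric facts. Suppose that three lines on a smooth cubic surface pass through one point $O$, called an Eckardt point. In suitable coordinates, $O=(1:0:0:0)$ and the surface is $x_0^2x_1+G(x_1,x_2,x_3)=0$; see [6, section 9.1.4]. The *Eckardt involution* $x_0\mapsto-x_0$ preserves the surface and every plane through $O$. It acts nontrivially on every line through $O$. If such a line meets the surface in exactly two further points, the involution exchanges them. In particular, it commutes with all automorphisms of the surface that fix $O$.

Next, let $C$ be an integral curve on a smooth surface, and let $\Omega$ generate its dualizing sheaf $\omega_C$ at a point $P$. On the normalization, the poles of $\Omega$ over $P$ form the conductor divisor. For a rational function $\varphi$ on $C$,

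$$\varphi\in\mathcal O_{C,P}\iff \sum_{t\text{ over }P}\operatorname{Res}_t(h\varphi\Omega)=0\quad\text{for all }h\in\mathcal O_{C,P};\tag{2.1}$$

see [16, Chapter IV].

**3. A rational curve with fifteen self-tangencies.** In this section, we write down a reducible curve with fifteen tangencies and deform it to an irreducible one. The hyperplane class of a cubic surface is denoted by $H$.

Let $p$ be a root of
$$\Phi(p)=\tfrac14\left[(p+16)^2(p^2+8p+4)+3p^2(p+8)^2\right]=p^4+22p^3+177p^2+544p+256.$$
The polynomial $\Phi(z-1)=z^4+18z^3+117z^2+252z-132$ is Eisenstein at 3. Hence $p$ is a simple root and has degree four over $\mathbb Q$. Define $\kappa,\rho,a$ by

$$\kappa^2=\frac{2-8p-p^2}{18},\qquad \rho=\frac{2+p^2}{6},\qquad a=\frac{p+1}{3}.\tag{3.1}$$

The numbers $\kappa^2,\rho,a$ are irrational, and $\rho-\kappa^2=2a^2$.

In the plane with coordinates $u_1,u_2,u_3$, put $s=u_1+u_2+u_3$ and $Q=u_1^2+u_2^2+u_3^2$. Consider the conics
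$$B:\ Q=\kappa^2s^2,\qquad K_i:\ Q-2u_i^2=\kappa^2s^2\quad(i=1,2,3),\qquad B_0:\ Q=\rho s^2.$$
They are smooth, since $\kappa^2\ne\frac13,1$ and $\rho\ne\frac13$. Let $L_1,L_2,L_3$ be the lines with equations $u_2-u_3$, $u_3-u_1$, $u_1-u_2$. They meet at $O=(1:1:1)$. The symmetric group $\mathfrak S_3$ acts by permuting the coordinates.

The intersection of $K_1$ and $K_2$ lies on $u_1=\pm u_2$. It consists of a tangency at $(1:-1:0)$ and the two points
$$P_3^\pm=(1\mp\kappa:1\mp\kappa:\pm2\kappa)\in L_3.$$
Define $P_1^\pm$ and $P_2^\pm$ by symmetry. On $L_3$ we use the coordinate $x=3u_3/s-1$. Then $O$ is $x=0$, and $Q/s^2=(2+x^2)/6$. Consequently,

$$B\cap L_3:\ x^2=-\frac{p^2+8p+4}{3},\qquad K_3\cap L_3:\ x=p,\ -p-8,\qquad B_0\cap L_3:\ x=\pm p.\tag{3.2}$$

The six points $P_i^\pm$ are in general position. Indeed, the line through $P_1^+$ and $P_2^+$ is $2u_3=(1-\kappa)s$, and it contains no other $P_i^\pm$ because $\kappa\ne0,\frac13,-1$. Permuting the coordinates and changing the sign of $\kappa$ shows that no three of the points are collinear. A conic through all six would therefore be unique and invariant, hence of the form $Q=cs^2$. The two points $P_3^\pm$ would then have opposite $x$-coordinates, whereas these coordinates are $-1\pm3\kappa$.

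Blowing up the six points gives a smooth cubic surface $\Sigma_0$. We keep the same names for strict transforms. The $L_i$ are lines on $\Sigma_0$, so $O$ is an Eckardt point. Let $\iota$ be its involution, and put $B'=\iota(B_0)$.

LEMMA 3.1. *The smooth rational curves $K_1,K_2,K_3,B,B'$ on $\Sigma_0$ have the following properties.*

(a) *Their sum has class $6H$. Moreover, $K_i^2=0$ and $B^2=B'^2=4$.*

(b) *Any two of the $K_i$ are tangent at one point. Each $K_i$ is tangent to $B$ at two points and to $B'$ at a point of $L_i$. The curves $B$ and $B'$ are tangent at a point of each $L_i\setminus\{O\}$.*

(c) *No point lies on three of the curves.*

(d) *The curve $B'$ meets each of the other four curves transversally at some point.*

*Proof.* (a) The conic $K_i$ contains exactly the four points $P_j^\pm$ with $j\ne i$. Thus $K_i^2=0$, $K_i+L_i\sim H$, and $K_1+K_2+K_3\sim2H$. In particular, $\iota$ preserves each $K_i$.

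The conic $B$ meets $K_i$ where $u_i=0$, so it avoids the six points. The conic $B_0$ meets $K_i$ where $u_i/s=\pm a$. If it contained one of the six points, we would have $\kappa^2=(1\pm2a)^2$. This is a nontrivial quadratic equation for $p$ over $\mathbb Q$, which is impossible. Hence $B$ and $B_0$ have class $2T$, where $T$ is the pullback of a general line.

The curve $T$ is a twisted cubic that avoids $O$ and meets every $L_i$. The cubic cone over $T$ with vertex $O$ cuts out $T+\iota(T)+L_1+L_2+L_3$ on $\Sigma_0$. Therefore $T+\iota(T)\sim2H$ and $B+B'\sim4H$. This proves (a).

(b) The tangencies among the $K_i$ were found above. Each $K_i$ touches $B$ at the two points where $u_i=0$, which are distinct because $\kappa^2\ne\frac12$.

The transposition $(12)$ fixes $L_3$ pointwise and acts nontrivially on each of $K_3,B,B'$. At a point of $L_3$, the tangent line of any of these curves is the $(-1)$-eigenspace of $(12)$. So two of them are tangent wherever they meet on $L_3$.

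On $L_3$, the involution $\iota$ is nontrivial, fixes $x=0$, and preserves $\{p,-p-8\}$. It must exchange these two points, so it is given by
$$\frac1x\longmapsto\frac1p-\frac1{p+8}-\frac1x.$$
By (3.2), $B'$ meets $L_3$ at $x=-p-8$ and at $x=p(p+8)/(p+16)$. The first point lies on $K_3$. The second lies on $B$ precisely because $\Phi(p)=0$. Symmetry gives the remaining tangencies.

(c) The function $w=u_3/s$ has degree two on $K_3$ and is the quotient map by $(12)$. It ramifies at the two points of $K_3\cap L_3$, where $w=a$ and $w=-2-a$. Its poles are the two distinct points $K_3\cap K_1$ and $K_3\cap K_2$. The involution $\iota$ exchanges the ramification points and fixes the poles, so it acts by $w\mapsto-2-w$.

It follows that $B'$ meets $K_3$ where $w=-2\pm a$. The curve $B$ meets $K_3$ where $w=0$, and $K_1,K_2$ meet it where $w=\infty$. These four values are distinct. A point on three of the five curves would lie on some $K_i$, so (c) follows by symmetry.

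(d) The value $-2+a$ is not a branch value of $w$. Since $B'\cdot K_3=4$, the two points above it are transversal intersections. The same holds for $K_1$ and $K_2$.

It remains to treat $B$. The conics $B$ and $B_0$ are tangent at $I=(1:\zeta:\zeta^2)$ and $J=(1:\zeta^2:\zeta)$, where $\zeta$ is a primitive cube root of unity. Let $f_i$ be the product of the equations of $K_i$ and $L_i$. The cubics $f_1,f_2,f_3$ are linearly independent, as evaluation at the three points $K_i\cap K_j$ shows. They therefore define the projection of $\Sigma_0$ from $O$. This projection sends both $I$ and $J$ to $(1:1:1)$, so $\iota$ exchanges $I$ and $J$.

A cyclic permutation of the coordinates acts on $B_0\cong\mathbb P^1$ with order three and fixes $I$ and $J$. Its tangent eigenvalues at these points are inverse to each other, hence distinct. They are also its eigenvalues on the tangent lines of $B$ and $B'$ at $I$. Thus $B$ and $B'$ are transversal at $I$. $\square$

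Part (b) lists $3+6+3+3=15$ points of tangency. By a *configuration* we mean six points near the $P_i^\pm$, together with five curves near $K_1,K_2,K_3,B,B'$ on their blow-up.

Near a point of tangency, write the two deformed branches as graphs in a local coordinate $t$. Let $E(t,b)$ be their difference, where $b$ is the deformation parameter. We say that the tangency *persists* if $E(\cdot,b)$ has a multiple zero near $t=0$. By Weierstrass preparation, this is one analytic equation in $b$, namely the vanishing of a discriminant.

LEMMA 3.2. *The configurations in which all fifteen tangencies persist form an analytic germ of dimension at most 10.*

*Proof.* A conic tangent to $\{q=0\}$ at two points has equation $q=2\ell^2$ for a linear form $\ell$. Since $\mathrm{PGL}_3$ has dimension 8, we may assume that
$$B=\{q=0\},\qquad K_i=\{q=2u_i^2\},$$
with $q$ near $Q-\kappa^2s^2$, and prove the bound 2 for these configurations. The six points are then determined by $q$.

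The tangency of $K_1$ and $K_2$ persists when the restriction of $q-2u_1^2$ to $u_1+u_2=0$ has zero discriminant. Initially this restriction is $(1-\kappa^2)u_3^2$. The differential of the condition is thus a nonzero multiple of evaluation at $(1,-1,0)$. The three evaluations obtained in this way are independent, so $q$ varies in a smooth germ of dimension 3. The curve $B'$ moves in a linear system of dimension 5. Together they give a smooth germ $(\mathcal B,b_0)$ of dimension 8, on which $\mathfrak S_3$ acts.

Let $E_1,\dots,E_6$ be the difference functions at the six tangencies on $B'$. Their differentials in $b$ define an equivariant linear map
$$\lambda:T_{b_0}\mathcal B\longrightarrow N_1\oplus\cdots\oplus N_6,$$
where $N_\alpha$ is the normal line of $B'$ at the $\alpha$th point. We claim that $\lambda$ is surjective.

Moving $B'$ alone gives all sections of its normal bundle $\mathcal O_{\mathbb P^1}(4)$. Hence the cokernel of $\lambda$ has dimension at most one. At each of the six points, the stabilizing transposition acts trivially on the normal line. The target is therefore a sum of two three-dimensional permutation representations, and it contains no sign representation. It suffices to prove surjectivity on invariants.

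Consider the invariant family in which $p$ is a free parameter, $\kappa^2$ is given by (3.1), and $\rho=(2+p'^2)/6$ for a second parameter $p'$ near $p$. In this family, $B'$ is again the image of $B_0$ under the Eckardt involution. We measure the differences along $L_3$, as in the proof of Lemma 3.1(b). The difference between $B'$ and $K_3$ is a unit times $p'-p$. When $p'=p$, the difference between $B'$ and $B$ is a unit times $\Phi(p)$. Our root of $\Phi$ is simple, so the two differentials are independent. This proves the claim.

Finally, on any smooth stratum of the set
$$\{(b,t_1,\dots,t_6): E_\alpha(t_\alpha,b)=\partial_tE_\alpha(t_\alpha,b)=0,\ \alpha=1,\dots,6\},$$
the six forms $d_bE_\alpha$ vanish. They are independent near the base point, so the image of this set in $\mathcal B$ has dimension at most $8-6=2$. $\square$

We can now construct the required curve.

THEOREM 3.3. *There are a smooth cubic surface $\Sigma\subset\mathbb P^3$ and an integral rational curve $C\in|6H|$ on $\Sigma$ with the following properties. Every singular point of $C$ has exactly two branches, both smooth, and at least fifteen singular points have tangent branches.*

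*Proof.* Glue each of $K_1,K_2,K_3,B$ to $B'$ at one transversal intersection from Lemma 3.1(d). This gives a tree $\widehat C$ of rational curves and a stable map $f_0:\widehat C\to\Sigma_0$. The map is a local embedding, is generically injective, and has at most two points in each fiber.

By Lemma 3.1(a), $f_0^*T_{\Sigma_0}$ is globally generated on every component. Hence $H^1(\widehat C,f_0^*T_{\Sigma_0})=0$. Let $M$ be the germ at $f_0$ of the space of pairs consisting of six points in the plane and a genus zero stable map to their blow-up. The vanishing of $H^1$ implies that $M$ is smooth of dimension
$$12+(H\cdot6H-1)=29,$$
and that the four nodes are smoothed by independent local coordinates $z_1,\dots,z_4$; see [9] and [11, Chapter II].

Let $\Theta\subset M$ be an irreducible component of the germ on which the fifteen tangencies persist. Then $\dim\Theta\ge14$. If some $z_i$ vanished on $\Theta$, the subset $z_1=\cdots=z_4=0$ of $\Theta$ would have dimension at least 11. This contradicts Lemma 3.2.

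Thus $\Theta$ contains maps with domain $\mathbb P^1$ arbitrarily close to $f_0$. A sufficiently close one is still a local embedding, is generically injective, and has at most two points in each fiber. Its image is the desired curve. $\square$

**4. Comon's Conjecture for complex tensors of dimension four.** In this section, we fix $C\subset\Sigma$ as in Theorem 3.3, with normalization $\nu:\mathbb P^1\to C$. The curve is a complete intersection of a cubic and a sextic. It has degree 18 and arithmetic genus 46, and $\omega_C\cong\mathcal O_C(5)$. Every section of $\mathcal O_C(j)$ is the restriction of a form, and $h_C(j)=18j-45$ for $j\ge6$.

At a singular point $P$, let $\delta_P$ be the intersection multiplicity of the two branches. Then

$$\widehat{\mathcal O}_{C,P}\cong\{(f_1,f_2)\in\mathbb C[[t]]^2: f_1\equiv f_2 \bmod t^{\delta_P}\},\tag{4.1}$$

and the conductor consists of the pairs divisible by $t^{\delta_P}$. Since $\sum_P\delta_P=46$, the conductor divisor $\mathfrak c$ on $\mathbb P^1$ has degree 92. At least fifteen points have $\delta_P\ge2$. Hence $C$ has at most sixteen *nodes*, that is, points with $\delta_P=1$.

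Choose a section $\sigma$ of $\nu^*\mathcal O_C(1)=\mathcal O_{\mathbb P^1}(18)$ with a simple zero on one branch of each node and with all remaining zeros at a general point $t_0$. The multiplicity $\mu$ of $t_0$ is at least two.

The section $\sigma$ takes different values on the two branches of every singular point. This is clear at a node. At any other singular point, with preimages $t'$ and $t''$, the ratio of the two values is a fixed nonzero multiple of $((t'-t_0)/(t''-t_0))^\mu$. It differs from 1 for general $t_0$.

Put
$$D=\mathfrak c+\operatorname{div}\sigma,\qquad \deg D=110.$$
Let $Z\subset C$ be the finite subscheme with ideal sheaf $\nu_*\mathcal O_{\mathbb P^1}(-D)$. It is supported at $\nu(t_0)$ and the singular points of $C$.

LEMMA 4.1. *The scheme $Z$ has the following properties.*

(a) *Every connected component of $Z$ has length at least two.*

(b) *A germ $f\in\mathcal O_{C,P}$ vanishes on $Z$ if and only if $f/\sigma\in\mathcal O_{C,P}$, in a local trivialization of $\mathcal O_C(1)$.*

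(c) *For $j\ge7$, the forms of degree $j$ map onto $H^0(\mathcal O_Z(j))$.*

*Proof.* The length of $Z$ is 2 at a node, $\delta_P\ge2$ at any other singular point, and $\mu\ge2$ at $\nu(t_0)$. This gives (a).

Part (b) is immediate at smooth points. At a singular point, write $\sigma=(\sigma_1,\sigma_2)$, so that $\sigma_1-\sigma_2$ is a unit. By (4.1), the pairs $h$ and $\sigma h$ both belong to the local ring exactly when $h$ belongs to the conductor. Applying this to $h=f/\sigma$ proves (b).

Part (c) follows from $H^1(\mathcal O_{\mathbb P^1}(18j-110))=0$. $\square$

The next lemma shows that $Z$ determines $C$ among all reduced space curves of degree at most 18. Its proof explains the choice of the degrees 3 and 6.

LEMMA 4.2. *If $\Gamma\subset\mathbb P^3$ is a reduced curve of degree at most 18 containing $Z$, then $\Gamma=C$.*

*Proof.* Suppose that $C$ is not a component of $\Gamma$. Write $\Gamma=\Gamma'\cup\Gamma''$, where $\Gamma'$ consists of the components on $\Sigma$ and $\Gamma''$ of the others. Either part may be empty.

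Fix $P\in Z$, and work in $\mathcal O_{\mathbb P^3,P}$ with maximal ideal $\mathfrak m$. Let $\gamma$ lift a local equation of $\Gamma'$ on $\Sigma$, and let $n_P$ be the length of $\Gamma''\cap\Sigma$ at $P$. Then $\mathfrak m^{n_P}\subset I_{\Gamma''}+I_\Sigma$, so
$$\gamma\,\mathfrak m^{n_P}\subset I_\Gamma+I_\Sigma\subset I_Z.$$
A general $\ell\in\mathfrak m$ has order one on each of the at most two branches of $C$ at $P$. The pullback of $\gamma\ell^{n_P}$ vanishes on the part $D_P$ of $D$ over $P$. Therefore
$$\deg D_P\le(\Gamma'\cdot C)_P+2n_P.$$
Summing over $P$ and using Bézout's theorem, we obtain
$$110\le6\deg\Gamma'+2\cdot3\deg\Gamma''=6\deg\Gamma\le108.$$
This is a contradiction. Hence $C\subset\Gamma$, and the degrees force equality. $\square$

Now let $m\ge519$ and $N=18(m-6)$. Choose a form $g$ of degree $m-6$ that meets $C$ transversally in a set $X$ of $N$ points disjoint from $Z$. Let $\Omega$ be a generator of $\omega_C(-5)$. For a form $f$ of degree $m$, the expression $f\Omega/(g\sigma)$ is a rational differential on $\mathbb P^1$. Define $\mathcal A\in S^m(\mathbb C^4)$ by

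$$\mathcal A(f)=\sum_{t\in\operatorname{supp}D}\operatorname{Res}_t\frac{f\,\Omega}{g\,\sigma}.\tag{4.2}$$

The divisor of $\Omega/(g\sigma)$ is $-D-X$. In particular, $\mathcal A$ vanishes on all forms of degree $m$ in $I_Z$.

LEMMA 4.3. *We have $r_S(\mathcal A)\le N$ and $r(\mathcal A)\le N-1$.*

*Proof.* By the residue theorem, $\mathcal A(f)$ is minus the sum of the residues at $X$. These poles are at most simple, so $\mathcal A=\sum_{[x]\in X}c_x\,x^{\otimes m}$ for suitable scalars $c_x$.

Let $h$ be a form of degree $m-1$. By (2.1), the residues of $h\Omega/g$ over each singular point of $C$ sum to zero. Hence its residues at $X$ sum to zero as well. This gives a relation $\sum_{[x]\in X}\lambda_xh(x)=0$, where the $\lambda_x$ are nonzero and independent of $h$. Thus the tensors $x^{\otimes(m-1)}$ are dependent, and Lemma 2.1 applies. $\square$

LEMMA 4.4. *If $\mathcal A$ has a symmetric decomposition with nonzero coefficients and a set $Y$ of fewer than $N$ distinct points, then $Y\subset C$.*

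*Proof.* We first show that

$$(I_Y)_j\subset I_Z\qquad\text{for }j\le m-7.\tag{4.3}$$

If $f\in(I_Y)_j$, then $\mathcal A(fh)=0$ for all forms $h$ of degree $m-j$. By Lemma 4.1(c), the restrictions of $h$ to the components of $Z$ can be prescribed independently. Since $g$ is a unit along $Z$, (2.1) gives $f/\sigma\in\mathcal O_{C,P}$ for every $P\in Z$. Lemma 4.1(b) now yields (4.3).

The nonreduced scheme $Z$ is not contained in $Y$. Therefore (4.3) and Lemma 2.2(b) imply that $\Delta_Y(j)\ge1$ for $0\le j\le m-7$.

Suppose that $\Delta_Y(m-25)\ge19$. By Lemma 2.2(a), $\Delta_Y(j)\ge\min(j+1,19)$ for all $0\le j\le m-25$. Since $m\ge519$, this gives
$$|Y|\ge171+19(m-42)=19m-627\ge18m-108=N,$$
contrary to the hypothesis.

Hence the nineteen numbers $\Delta_Y(m-25),\dots,\Delta_Y(m-7)$ are nonincreasing and lie between 1 and 18. There is an index $k$ with $m-25\le k\le m-8$ and $\Delta_Y(k)=\Delta_Y(k+1)$. By Lemma 2.2(c), the forms of degree at most $k$ in $I_Y$ define a reduced scheme $V\supset Y$ with $h_V(k)=h_Y(k)$. It is the union of a finite set and a curve $\Gamma$ of degree at most 18.

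By (4.3), $Z\subset V$. No component of $Z$ fits in an isolated point of $V$, by Lemma 4.1(a). Thus $Z\subset\Gamma$, and Lemma 4.2 gives $\Gamma=C$.

Suppose that $Y'=Y\setminus C$ is nonempty. Choose a sextic $G\in I_C$ that vanishes nowhere on $Y'$. The identities $\mathcal A(Gh)=0$ give a nontrivial relation among the evaluations at $Y'$ in degree $m-6$. By Lemma 2.2(b), $h_{Y'}$ is strictly increasing up to that degree, so $h_{Y'}(k-6)\ge k-5$. Restricting the multiples of $G$ to $V$, we find
$$|Y|\ge h_V(k)\ge h_C(k)+h_{Y'}(k-6)\ge19k-50\ge19m-525>N.$$
This contradiction completes the proof. $\square$

We are now in a position to prove the main result.

THEOREM 4.5. *For every $m\ge519$, the tensor $\mathcal A\in S^m(\mathbb C^4)$ defined by (4.2) satisfies*
$$r(\mathcal A)<r_S(\mathcal A)=18(m-6).$$

*Proof.* By Lemma 4.3, it remains to show that $r_S(\mathcal A)\ge N$. Otherwise, let $Y$ be the set of points of a symmetric rank decomposition. Then $|Y|\le N-1$, and $Y\subset C$ by Lemma 4.4.

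Let $Y_0$ consist of the points of $Y$ outside $Z$. They are smooth points of $C$, and we regard them as points of $\mathbb P^1$. We have
$$\deg(D+Y_0)\le110+N-1=18m+1.$$
So there is a section $f$ of $\mathcal O_{\mathbb P^1}(18m)$ that vanishes on $D+Y_0-t_0$ and has order exactly $\mu-1$ at $t_0$. It vanishes on $\mathfrak c$, so it descends to $C$ and is the restriction of a form of degree $m$.

Since $\mu\ge2$, this form vanishes at every point of $Y$. Hence $\mathcal A(f)=0$. On the other hand, $f\Omega/(g\sigma)$ has a simple pole at $t_0$ and no other pole on $\operatorname{supp}D$. By (4.2), $\mathcal A(f)\ne0$, a contradiction. $\square$

COROLLARY 4.6. *Comon's Conjecture fails in $S^m(\mathbb C^n)$ whenever $n\ge4$ and $m\ge519$.*

REMARK 4.7. The shorter decomposition given by Lemma 2.1 has terms $y\otimes x^{\otimes(m-1)}$. Thus releasing a single mode already lowers the rank, and the partially symmetric variant of the conjecture studied in [10] also fails for these tensors. We do not determine $r(\mathcal A)$ exactly, and the bound 519 has not been optimized. Since $C$ is obtained by deformation, the proof establishes the existence of $\mathcal A$ without listing its entries.

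**5. Comon's Conjecture for real tensors of dimension three.** In this section, all ranks are taken over $\mathbb R$. The requirement that the points be real allows a conic to replace the curve of section 3.

Let $v(t)=(1,t,t^2)$, and let $C_2\subset\mathbb P^2$ be the smooth conic parametrized by $v$. With $i=\sqrt{-1}$ and $\varepsilon\in\mathbb R$, put
$$\mathcal A_\varepsilon=\operatorname{Re}\left[v(i)^{\otimes m}+\varepsilon\,v(2i)^{\otimes m}+\varepsilon\,v(3i)^{\otimes m}\right]\in S^m(\mathbb R^3).$$
Restriction to $C_2$ maps the ternary forms of degree $m$ onto the binary forms of degree $2m$. Under this map, $\mathcal A_\varepsilon$ corresponds to the functional
$$\Lambda_\varepsilon(f)=\operatorname{Re}\left[f(i)+\varepsilon f(2i)+\varepsilon f(3i)\right].$$
These are Hankel tensors, and the rank bound below is a case of [12, Proposition 3.3]. The next lemma reflects the known fact that real binary forms attain their maximal rank on an open set [4].

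LEMMA 5.1. *For sufficiently small $|\varepsilon|$, the tensor $\mathcal A_\varepsilon$ has no real symmetric decomposition with fewer than $2m$ points, all on $C_2$.*

*Proof.* Such a decomposition would give a nonzero real binary form $h$ of degree $2m-1$, with all roots in $\mathbb P^1(\mathbb R)$, such that $\Lambda_\varepsilon(h\ell)=0$ for all real linear forms $\ell$. For $\varepsilon=0$, these equations force $h(i)=0$, which is impossible. The forms of norm one with only real roots constitute a compact set, so the same conclusion holds for small $|\varepsilon|$. $\square$

THEOREM 5.2. *Let $m\ge6$. For all sufficiently small $\varepsilon>0$, the real ranks of $\mathcal A_\varepsilon$ satisfy*
$$r(\mathcal A_\varepsilon)<r_S(\mathcal A_\varepsilon)=2m.$$

*Proof.* A real binary symmetric tensor of order $2m$ has symmetric rank at most $2m$ [19, Lemma 3.11]. Applied to $\Lambda_\varepsilon$, this gives a decomposition of $\mathcal A_\varepsilon$ with $2m$ points on $C_2$. Their $(m-1)$th powers lie in a space of dimension $2m-1$. By Lemma 2.1, $r(\mathcal A_\varepsilon)\le2m-1$.

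Suppose that a real symmetric rank decomposition has a set $Y$ of at most $2m-1$ points. Let $W$ be the union of $Y$ and the six nonreal points $[v(\pm i)]$, $[v(\pm2i)]$, $[v(\pm3i)]$. The two expressions for $\mathcal A_\varepsilon$ give a relation among the $m$th powers of the points of $W$ in which every coefficient is nonzero. Moreover,
$$|W|\le2m+5\le3m-1.$$
By Lemma 2.3, $W$ lies on a conic. This conic shares six points with $C_2$ and therefore equals $C_2$. Hence $Y\subset C_2$, contrary to Lemma 5.1. $\square$

Combining Theorems 4.5 and 5.2 with [19, Corollary 3.12] gives the following conclusion.

COROLLARY 5.3. *Over $\mathbb R$, Comon's Conjecture holds in dimension $n$ for all orders if and only if $n\le2$. Over $\mathbb C$, the smallest dimension in which it fails for some order is either three or four.*

We do not decide whether the conjecture holds for all complex tensors of dimension three.
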